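# A direct proof of the optimality conditions for infinite horizon parabolic control problems under a stabilizability assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the first-order optimality conditions of Casas and Kunisch for infinite horizon tracking problems with a quadratic control cost and a semilinear parabolic state equation. As in their theorem, a bounded feedback operator is assumed to make the equation coercive, and the control set contains a ball around zero in the space, $L^2$ or $L^\infty$, into which this operator maps. The adjoint state is defined by a linear closed-loop equation, and the optimality system follows by differentiating the cost along a single admissible curve. No multiplier theorem, truncated problem, or detectability hypothesis is needed. Under stabilizability and detectability, the same tools shorten the proof of the sufficient second-order conditions.

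**AMS subject classifications.** 35K58, 49K20, 93D15

**Key words.** Semilinear parabolic equations, infinite horizon, stabilizing feedback, adjoint state, optimality conditions

## 1. Introduction

This note gives a simpler proof of the central result of Casas and Kunisch [6, Theorem 3.5]: the existence of an adjoint state for an infinite horizon control problem whose state equation may be unstable. We first describe the problem, and then relate the argument to the literature. The state equation is

$$
\begin{cases}
\dfrac{\partial y}{\partial t}+Ay+f(x,t,y)=g+u\chi_\omega & \text{in } Q=\Omega\times(0,\infty),\\[1mm]
\partial_{n_A}y=0 \ \text{ on } \Sigma=\Gamma\times(0,\infty),\quad y(0)=y_0 & \text{in }\Omega .
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$, $1\le n\le3$, is a bounded Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ has real coefficients $a_{ij}\in L^\infty(\Omega)$ and ellipticity constant $\Lambda_A>0$. The control region $\omega$ and the observation region $\omega_s$ are measurable subsets of $\Omega$ of positive measure. We put $Q_\omega=\omega\times(0,\infty)$ and $Q_s=\omega_s\times(0,\infty)$.

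The nonlinearity is a Carathéodory function, $C^2$ in $y$, such that for almost all $(x,t)$

$$
f(x,t,0)=0,\qquad f_y(x,t,y)\ge-\Lambda_f\quad\forall y\in\mathbb R,\tag{1.2}
$$

$$
|f_y(x,t,y)|+|f_{yy}(x,t,y)|\le C_{f,M}\quad\text{for all } M>0 \text{ and } |y|\le M .\tag{1.3}
$$

Every nonlinearity admitted in [6] has these properties.

Let $K_{ad}\subset L^2(\omega)$ be closed, convex, and bounded, with $0\in K_{ad}$, and set

$$
U_{ad}=\{u\in L^2(Q_\omega): u(t)\in K_{ad}\text{ for a.a. }t\}.
$$

The set $\mathcal A_{ad}$ consists of the pairs $(y,u)\in[W(0,\infty)\cap L^\infty(Q)]\times U_{ad}$ that satisfy (1.1) in the variational sense. For $\nu>0$ we consider

$$
\text{(P)}\qquad\min_{(y,u)\in\mathcal A_{ad}}J(y,u)=\frac12\|y-y_d\|_{L^2(Q_s)}^2+\frac\nu2\|u\|_{L^2(Q_\omega)}^2 .
$$

Functions on $\omega$ or $\omega_s$ are extended by zero to $\Omega$. The data satisfy $y_0\in L^\infty(\Omega)$ and

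$$
g,\,y_d\in F:=L^2(Q)\cap L^p(0,\infty;L^2(\Omega)),\qquad 2\le p\le\infty,\quad p>\frac4{4-n}.
$$

By interpolation, data admissible for $p=\infty$ are admissible for every finite $p$ in this range. We therefore take $p<\infty$ without loss of generality. A pair $(\bar y,\bar u)\in\mathcal A_{ad}$ is a *local solution* of (P) if, for some $r>0$, it minimizes $J$ among the admissible pairs with

$$
\|y-\bar y\|_{L^2(Q)}+\|u-\bar u\|_{L^2(Q_\omega)}\le r.\tag{1.4}
$$

The difficulty is that an arbitrarily small change of $\bar u$ may drive the state out of $L^2(Q)$. Likewise, the adjoint equation need not be well posed in $W(0,\infty)$. This distinguishes (P) from the problems in [3, 4, 5], which are treated through a control-to-state mapping.

The proof in [6] meets this difficulty in four stages.

1. The nonlinearity is truncated. Local optimality is transferred to the truncated problem by means of detectability and nonlinear $L^\infty$ estimates from [5].
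2. The truncated equation is shown to define a $C^1$ mapping on $W(0,\infty)\times L^2(Q_\omega)$.
3. Robinson's constraint qualification is verified.
4. The theorem of Zowe and Kurcyusz [13] supplies a multiplier, which is identified as the adjoint state.

Abstract multiplier rules are also used for the related problems in [10, 11].

Our proof replaces these stages by one linear estimate, the contraction principle, and one variation. We solve a closed-loop adjoint equation, which is well posed, and obtain a function $\bar\varphi$. We then move $\bar u$ towards $w=\operatorname{Proj}_{K_{ad}}(-\bar\varphi/\nu)$, while a feedback keeps the state near $\bar y$. The cost decreases unless $\bar u=w$. This equality is the variational inequality. It also makes the feedback term in the equation for $\bar\varphi$ vanish, so $\bar\varphi$ is the true adjoint state.

Several ingredients come from earlier work. Switching the feedback on only at a late time is the device used in the proof of [6, Theorem 3.4]. Describing nearby trajectories by a tracking feedback, with the associated closed-loop adjoint equation, is the basis of Hauser's projection operator method [9] for ordinary differential equations. Aseev and Veliov [2] also define the adjoint variable first and verify the optimality condition afterwards. The direction $w-\bar u$ is that of the gradient projection method [8]. What we add is the observation that, after weighting in time, this one direction is compatible with both the feedback and the constraint, and that it yields the whole optimality system.

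Section 2 treats the closed-loop equations. Section 3 proves the main theorem, together with the regularity and uniqueness of the adjoint state [6, Theorems 3.7 and 3.8]. Section 4, which is not needed for the main theorem, recovers the sufficient second-order conditions. The existence and finite horizon approximation results of [6] are not revisited.

We write $H=L^2(\Omega)$, with norm $\|\cdot\|$, and $V=H^1(\Omega)$. We regard $A$ and $A^*$ as operators from $V$ to $V^*$, so that they incorporate the boundary conditions. For an interval $I$ let

$$
W(I)=\{z\in L^2(I;V):z'\in L^2(I;V^*)\},
$$

and set $Y=W(0,\infty)\cap L^\infty(Q)$. Intersections carry the sum of the norms. The space $W(0,\infty)$ embeds continuously into the space of continuous $H$-valued functions on $[0,\infty)$ vanishing at infinity, and hence into $F$. Also $U_{ad}\subset F$, because $K_{ad}$ is bounded.

## 2. Analysis of the closed-loop equations

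The following stabilizability hypothesis is in force from now on.

**Assumption.** There exist $\Pi\in\mathcal L(H,L^2(\omega))$ and $\mu>0$ such that

$$
\langle Az-\Lambda_fz+\Pi z,z\rangle\ge\mu\|z\|_V^2\qquad\forall z\in V.\tag{2.1}
$$

Hypothesis (2.1) of [6] is this inequality with $\frac12A$ on the left and $\sigma\|z\|^2$ on the right. Adding $\frac12\langle Az,z\rangle$ to it gives (2.1) with $\mu=\min\{\sigma,\Lambda_A/2\}$. We view $\Pi$ as an operator in $H$. Then $\Pi^*\psi=0$ whenever $\psi$ vanishes on $\omega$.

We use two classical facts about linear equations, both valid for $A^*$ as well as $A$.

First, let $B(t)$ be a bounded, strongly measurable family in $\mathcal L(H)$, and let $h\in L^2(0,\tau;H)$ with $\tau<\infty$. Then the problem $z'+Az+Bz=h$, $z(0)=0$, has exactly one solution in $W(0,\tau)$; see [7, Chapter XVIII].

Second, the semigroup generated by $-A$ in $H$ satisfies

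$$
\|e^{-tA}v\|_{L^\infty(\Omega)}\le C(1+t^{-n/4})\|v\|\qquad\forall t>0,\ v\in H.\tag{2.2}
$$

For $t\le1$ this follows from the standard heat kernel bounds; see [1] or [12, Chapter 6]. It extends to $t>1$ because the semigroup is contractive in $H$.

Fix $(\bar y,\bar u)\in\mathcal A_{ad}$ and put $a=f_y(\cdot,\cdot,\bar y)\in L^\infty(Q)$. For $T\ge0$ define $\Pi_T=\chi_{(T,\infty)}(t)\,\Pi$ and

$$
L_Tz=z'+Az+az+\Pi_Tz,\qquad L_T^*\varphi=-\varphi'+A^*\varphi+a\varphi+\Pi_T^*\varphi .
$$

**Lemma 2.1.** *Let $T\ge0$ and $h\in F$.*

*(a) The problem $L_Tz=h$, $z(0)=0$, has a unique solution $z=S_Th$ in $W(0,\infty)$, and $S_T\in\mathcal L(F,Y)$. If $h$ vanishes on $(0,T)$, then $S_Th=S_0h$.*

*(b) The equation $L_T^*\varphi=h$ has a unique solution in $W(0,\infty)$. It belongs to $Y$, and $\|\varphi(t)\|_{L^\infty(\Omega)}\to0$ as $t\to\infty$. Its restriction to $(T,\infty)$ is the only solution of $L_0^*\varphi=h$ in $W(T,\infty)$.*

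*Proof.* (a) A unique solution exists on every bounded interval. Testing the equation with $z$, and using $a\ge-\Lambda_f$ and (2.1), we get

$$
\frac d{dt}\|z\|^2+\mu\|z\|_V^2\le2\|\Pi\|_{\mathcal L(H)}\,\chi_{(0,T)}\|z\|^2+\frac1\mu\|h\|^2 .
$$

By Gronwall's lemma, the norm of $z$ in $L^\infty(0,\infty;H)\cap L^2(0,\infty;V)$ is at most $C_T\|h\|_{L^2(Q)}$. Hence

$$
z'+Az+z=k:=h+z-az-\Pi_Tz,\qquad\|k\|_F\le C_T\|h\|_F .
$$

This bounds $z'$ in $L^2(0,\infty;V^*)$. Duhamel's formula, (2.2), and Hölder's inequality give

$$
\|z(t)\|_{L^\infty(\Omega)}\le C\int_0^te^{-s}(1+s^{-n/4})\|k(t-s)\|\,ds\le C'\|k\|_F,
$$

since $p>4/(4-n)$ means that the conjugate exponent satisfies $np'/4<1$. Thus $\|z\|_Y\le C_T\|h\|_F$. If $h$ vanishes on $(0,T)$, then so does $S_0h$, and therefore $L_TS_0h=h$.

(b) Suppose first that $h=0$ for $t>\tau$. Solve backwards from $\varphi(\tau)=0$ and extend by zero. Passing to the adjoint does not change the quadratic form. After reversing time, the estimates of (a) therefore give $\|\varphi\|_Y\le C_T\|h\|_F$, with $C_T$ independent of $\tau$.

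Such $h$ are dense in $F$. So for every $h\in F$ there is a solution which is a limit in $Y$ of functions vanishing for large $t$. This proves existence and uniform decay.

If $\varphi\in W(T,\infty)$ solves $L_0^*\varphi=0$, then $\|\varphi(t)\|$ is nondecreasing by (2.1) and tends to zero. Hence $\varphi=0$. This is uniqueness on $(T,\infty)$. Uniqueness on $(0,T)$ follows by solving backwards from $T$. $\square$

We next include the nonlinear remainder

$$
R(z)=f(\cdot,\cdot,\bar y+z)-f(\cdot,\cdot,\bar y)-az .
$$

**Lemma 2.2.** *Let $T\ge0$. If $\|h\|_F$ is sufficiently small, then*

$$
L_Tz+R(z)=h,\qquad z(0)=0,\tag{2.3}
$$

*has a unique solution $z\in Y$, and $\|z-S_Th\|_Y\le C_T\|h\|_F^2$.*

*Proof.* Let $z_1,z_2$ lie in the closed ball of $Y$ with center $0$ and radius $\rho\le1$. By (1.3), $|R(z_1)-R(z_2)|\le C\rho|z_1-z_2|$ almost everywhere. Since $Y$ embeds into $F$, the map $z\mapsto S_T(h-R(z))$ has Lipschitz constant at most $c_T\rho$ on this ball.

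Take $\rho=2\|S_Th\|_Y$, with $h$ so small that $\rho\le1$ and $c_T\rho\le\frac12$. The map is then a contraction of the ball into itself. Its fixed point solves (2.3) and satisfies $\|z-S_Th\|_Y\le c_T\rho^2$.

By the mean value theorem, the difference of any two solutions in $Y$ solves a homogeneous linear equation with bounded lower order terms and zero initial value. It therefore vanishes. $\square$

## 3. First-order optimality conditions

The two alternative hypotheses of [6, Theorem 3.5] can be stated together. For $X=L^2(\omega)$ or $X=L^\infty(\omega)$, and some $\gamma>0$,

$$
\Pi\in\mathcal L(H,X)\qquad\text{and}\qquad\{v\in X:\|v\|_X\le\gamma\}\subset K_{ad}.\tag{3.1}
$$

**Theorem 3.1.** *Assume (2.1) and (3.1), and let $(\bar y,\bar u)$ be a local solution of* (P). *Then there exists $\bar\varphi\in W(0,\infty)\cap L^\infty(Q)$ such that*

$$
\begin{cases}
-\dfrac{\partial\bar\varphi}{\partial t}+A^*\bar\varphi+f_y(x,t,\bar y)\bar\varphi=(\bar y-y_d)\chi_{\omega_s}\quad\text{in }Q,\\[1mm]
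\partial_{n_{A^*}}\bar\varphi=0\ \text{ on }\Sigma,\qquad\lim_{t\to\infty}\|\bar\varphi(t)\|_{L^2(\Omega)}=0,
\end{cases}\tag{3.2}
$$

$$
\int_{Q_\omega}(\bar\varphi+\nu\bar u)(u-\bar u)\,dx\,dt\ge0\qquad\forall u\in U_{ad}.\tag{3.3}
$$

*Proof.* By (3.1), the expression $[z]=\sup_{t\ge0}\|\Pi z(t)\|_X$ defines a continuous seminorm on $Y$. The argument has three steps.

*Step I - Definition of $\bar\varphi$.* For $T\ge0$, Lemma 2.1(b) provides the solution $\varphi_T\in Y$ of

$$
L_T^*\varphi_T=(\bar y-y_d)\chi_{\omega_s}-\nu\Pi_T^*\bar u,\tag{3.4}
$$

and shows that $\varphi_T=\varphi_0$ on $(T,\infty)$. Equation (3.4) is (3.2) with the extra term $\Pi_T^*(\varphi_T+\nu\bar u)$ on the left. Set

$$
d_T=-\chi_{(T,\infty)}\Big(\frac1\nu\varphi_0\chi_\omega+\bar u\Big).
$$

Then $d_T\to0$ in $F$ as $T\to\infty$, because $p<\infty$. Since $\varphi_0(t)\to0$ in $L^\infty(\Omega)$, we can fix $T$ with

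$$
[S_0d_T]<\frac\gamma2\qquad\text{and}\qquad\frac1\nu\|\varphi_0(t)|_\omega\|_X\le\frac\gamma2\quad\forall t>T.\tag{3.5}
$$

With the projection taken in $L^2(\omega)$, define

$$
\bar\varphi=\varphi_T,\qquad w(t)=\operatorname{Proj}_{K_{ad}}\Big(-\frac1\nu\bar\varphi(t)|_\omega\Big).
$$

The projection is nonexpansive and fixes $0$, so $w\in U_{ad}$. It is characterized by

$$
\int_\omega(\bar\varphi(t)+\nu w(t))(v-w(t))\,dx\ge0\qquad\forall v\in K_{ad}.\tag{3.6}
$$

The choice $v=\bar u(t)$ gives, for almost all $t$,

$$
\int_\omega(\bar\varphi(t)+\nu\bar u(t))(w(t)-\bar u(t))\,dx\le-\nu\|w(t)-\bar u(t)\|^2.\tag{3.7}
$$

For $t>T$, the function being projected already lies in $K_{ad}$, by (3.1) and (3.5). Therefore

$$
w(t)=-\frac1\nu\bar\varphi(t)|_\omega,\qquad\|w(t)\|_X\le\frac\gamma2,\qquad w(t)-\bar u(t)=d_T(t)\qquad\text{for }t>T.\tag{3.8}
$$

*Step II - An admissible curve.* For $\eta\in(0,1]$ put

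$$
\theta=\eta\chi_{(0,T)}+\chi_{(T,\infty)},\qquad h=\theta\,(w-\bar u),\qquad z=S_Th .
$$

As $\eta\to0$, (3.8) gives $h\to d_T$ in $F$, and thus $z\to S_Td_T=S_0d_T$ in $Y$. By (3.5) we can fix $\eta>0$ such that $[z]<\gamma/2$.

For small $\varepsilon\in(0,1)$, let $z_\varepsilon$ solve (2.3) with right-hand side $\varepsilon h$. Lemma 2.2 gives $z_\varepsilon/\varepsilon\to z$ in $Y$. In particular, $[z_\varepsilon/\varepsilon]\le\gamma/2$ for small $\varepsilon$. Define

$$
y_\varepsilon=\bar y+z_\varepsilon\in Y,\qquad u_\varepsilon=\bar u+\varepsilon h-\Pi_Tz_\varepsilon\in L^2(Q_\omega).
$$

Adding the equations for $\bar y$ and $z_\varepsilon$ shows that $(y_\varepsilon,u_\varepsilon)$ satisfies (1.1). Moreover,

$$
u_\varepsilon(t)=
\begin{cases}
(1-\varepsilon\eta)\,\bar u(t)+\varepsilon\eta\,w(t),&t<T,\\[1mm]
(1-\varepsilon)\,\bar u(t)+\varepsilon\big(w(t)-\varepsilon^{-1}\Pi z_\varepsilon(t)\big),&t>T.
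\end{cases}
$$

For $t>T$ we have $\|w(t)-\varepsilon^{-1}\Pi z_\varepsilon(t)\|_X\le\gamma$ by (3.8). Both lines are thus convex combinations of elements of $K_{ad}$, and $(y_\varepsilon,u_\varepsilon)\in\mathcal A_{ad}$.

*Step III - Differentiation of the cost.* The quotient $(y_\varepsilon-\bar y,u_\varepsilon-\bar u)/\varepsilon$ converges to $(z,h-\Pi_Tz)$ in $L^2(Q)\times L^2(Q_\omega)$. Local optimality therefore gives

$$
\begin{aligned}
0&\le\lim_{\varepsilon\searrow0}\frac{J(y_\varepsilon,u_\varepsilon)-J(\bar y,\bar u)}\varepsilon\\
&=\int_{Q_s}(\bar y-y_d)z\,dx\,dt+\nu\int_{Q_\omega}\bar u\,(h-\Pi_Tz)\,dx\,dt\\
&=\int_0^\infty\langle L_T^*\bar\varphi,z\rangle\,dt+\nu\int_{Q_\omega}\bar uh\,dx\,dt\\
&=\int_{Q_\omega}(\bar\varphi+\nu\bar u)h\,dx\,dt\\
&\le-\nu\int_0^\infty\theta(t)\|w(t)-\bar u(t)\|^2\,dt .
\end{aligned}
$$

The third line uses (3.4). The fourth is an integration by parts with $L_Tz=h$. It produces no boundary terms, since $z(0)=0$ and both functions belong to $W(0,\infty)$. The last line is (3.7).

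As $\theta>0$, we conclude that $\bar u=w$. Integrating (3.6) now gives (3.3). By (3.8), $\bar\varphi+\nu\bar u=0$ in $\omega\times(T,\infty)$, so $\Pi_T^*(\bar\varphi+\nu\bar u)=0$ in $Q$. Hence (3.4) reduces to (3.2). $\square$

The proof uses optimality only along a curve converging in $Y\times L^2(Q_\omega)$. The theorem therefore remains true for local solutions with respect to that stronger norm.

The construction also gives uniqueness, which is proved in [6] for balls and boxes.

**Corollary 3.2.** *Assume (2.1). Let $(\bar y,\bar u)\in\mathcal A_{ad}$, and let $\bar\varphi\in W(0,\infty)$ be any function satisfying (3.2) and (3.3). Then $\bar\varphi\in L^\infty(Q)$, $\|\bar\varphi(t)\|_{L^\infty(\Omega)}\to0$ as $t\to\infty$, and*

$$
\bar u(t)=\operatorname{Proj}_{K_{ad}}\Big(-\frac1\nu\bar\varphi(t)|_\omega\Big)\qquad\text{for a.a. }t.\tag{3.9}
$$

*If (3.1) holds as well, there is at most one such $\bar\varphi$.*

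*Proof.* We have $L_0^*\bar\varphi=(\bar y-y_d)\chi_{\omega_s}+\Pi^*\bar\varphi\in F$, so Lemma 2.1(b) gives boundedness and decay. Let $w\in U_{ad}$ be the right-hand side of (3.9). It satisfies (3.7), and (3.3) with $u=w$ forces $w=\bar u$.

Under (3.1), the decay and (3.9) imply $\bar\varphi+\nu\bar u=0$ in $\omega\times(T,\infty)$ for all large $T$. For these $T$, the function $\bar\varphi$ solves (3.4), and that equation has only one solution. $\square$

## 4. Second-order optimality conditions

We now add the detectability hypothesis: there exists $\mathcal K\in\mathcal L(L^2(\omega_s),H)$ such that, after decreasing $\mu$ if necessary,

$$
\langle Az-\Lambda_fz+\mathcal K(z|_{\omega_s}),z\rangle\ge\mu\|z\|_V^2\qquad\forall z\in V.\tag{4.1}
$$

This follows from hypothesis (2.2) of [6] by the argument given for (2.1).

Let $(\bar y,\bar u)\in\mathcal A_{ad}$ and $\bar\varphi\in W(0,\infty)$ satisfy (3.2) and (3.3). Fix a nonnegative $\kappa\in L^\infty(0,\infty)$ such that

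$$
\int_{Q_\omega}(\bar\varphi+\nu\bar u)(u-\bar u)\,dx\,dt\ge\frac12\int_{Q_\omega}\kappa\,(u-\bar u)^2\,dx\,dt\qquad\forall u\in U_{ad}.\tag{4.2}
$$

The choice $\kappa=0$ is always allowed. If $K_{ad}=\{v:\|v\|_{L^2(\omega)}\le\gamma\}$, we may take

$$
\kappa(t)=\frac1\gamma\|\bar\varphi(t)+\nu\bar u(t)\|_{L^2(\omega)}.\tag{4.3}
$$

Indeed, where $\kappa(t)>0$, (3.9) gives $\bar\varphi+\nu\bar u=-\kappa\bar u$ on $\omega$ and $\|\bar u(t)\|=\gamma$. Then (4.2) follows from

$$
-2\int_\omega\bar u(u-\bar u)\,dx=\|u-\bar u\|^2+\gamma^2-\|u\|^2\ge\|u-\bar u\|^2 .
$$

Let $\mathcal T$ be the closure in $L^2(Q_\omega)$ of the convex cone generated by $U_{ad}-\bar u$. The critical cone $\mathcal C$ consists of the pairs $(z,v)\in W(0,\infty)\times\mathcal T$ with

$$
z'+Az+az=v,\qquad z(0)=0,\qquad\int_{Q_\omega}(\bar\varphi+\nu\bar u)v\,dx\,dt=0 .
$$

Finally, set

$$
q(z,v)=\int_Q\big[\chi_{\omega_s}-\bar\varphi f_{yy}(x,t,\bar y)\big]z^2\,dx\,dt+\int_{Q_\omega}(\nu+\kappa)v^2\,dx\,dt .
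$$

**Theorem 4.1.** *Assume (2.1) and (4.1), and let $\bar y,\bar u,\bar\varphi,\kappa$ be as above. If $q>0$ on $\mathcal C\setminus\{(0,0)\}$, then there exist $r,\delta>0$ such that*

$$
J(y,u)\ge J(\bar y,\bar u)+\frac\delta2\Big(\|y-\bar y\|_{L^2(Q_s)}^2+\|u-\bar u\|_{L^2(Q_\omega)}^2\Big)
$$

*for all $(y,u)\in\mathcal A_{ad}$ satisfying (1.4).*

*Proof.* We follow the contradiction argument of [6], with Lemma 2.2 in place of the nonlinear $L^\infty$ estimates. If the assertion fails, there are admissible pairs $(y_k,u_k)\to(\bar y,\bar u)$ in $L^2(Q)\times L^2(Q_\omega)$ with

$$
J(y_k,u_k)-J(\bar y,\bar u)<\frac{\rho_k^2}{2k},\qquad\rho_k^2:=\|y_k-\bar y\|_{L^2(Q_s)}^2+\|u_k-\bar u\|_{L^2(Q_\omega)}^2.\tag{4.4}
$$

Necessarily $0<\rho_k\to0$. Put $\zeta_k=y_k-\bar y$ and $(z_k,v_k)=(\zeta_k,u_k-\bar u)/\rho_k$.

*Step I - Passage to a weak limit.* With $b_k=\int_0^1f_y(\cdot,\cdot,\bar y+s\zeta_k)\,ds\ge-\Lambda_f$, we have

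$$
z_k'+Az_k+b_kz_k=v_k,\qquad z_k(0)=0 .
$$

Add $\mathcal K(z_k|_{\omega_s})$ to both sides. The resulting right-hand side is bounded in $L^2(Q)$. Testing with $z_k$ and using (4.1), we find that $z_k$ is bounded in $L^\infty(0,\infty;H)\cap L^2(0,\infty;V)$. Hence $\zeta_k\to0$ in $F$. Also $u_k\to\bar u$ in $F$, because $K_{ad}$ is bounded. Thus

$$
L_0\zeta_k+R(\zeta_k)=u_k-\bar u+\Pi\zeta_k\to0\quad\text{in }F.
$$

Lemma 2.2, including its uniqueness statement, yields $\zeta_k\to0$ in $Y$. It follows that $b_k\to a$ in $L^\infty(Q)$ and that $z_k$ is bounded in $W(0,\infty)$. Along a subsequence, $(z_k,v_k)\rightharpoonup(z,v)$ in $W(0,\infty)\times L^2(Q_\omega)$. The limit satisfies $v\in\mathcal T$, $z'+Az+az=v$, and $z(0)=0$.

*Step II - Contradiction.* Testing (3.2) with $\zeta_k$ gives

$$
\int_{Q_s}(\bar y-y_d)\zeta_k\,dx\,dt=\int_Q\bar\varphi\,\big(u_k-\bar u-R(\zeta_k)\big)\,dx\,dt .
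$$

By Taylor's formula, $2R(\zeta_k)=c_k\zeta_k^2$, where

$$
c_k=2\int_0^1(1-s)f_{yy}(\cdot,\cdot,\bar y+s\zeta_k)\,ds.
$$

Expanding the quadratic functional $J$ in (4.4), we obtain

$$
\frac2{\rho_k}\int_{Q_\omega}(\bar\varphi+\nu\bar u)v_k\,dx\,dt+\|z_k\|_{L^2(Q_s)}^2+\nu\|v_k\|_{L^2(Q_\omega)}^2<\int_Qc_k\bar\varphi z_k^2\,dx\,dt+\frac1k.\tag{4.5}
$$

By the Aubin–Lions lemma, $z_k\to z$ in $L^2(\Omega\times(0,\tau))$ for every finite $\tau$. Since $\bar\varphi$ is bounded and decays uniformly by Corollary 3.2, it follows that $\bar\varphi z_k^2\to\bar\varphi z^2$ in $L^1(Q)$. The functions $c_k$ are uniformly bounded and converge almost everywhere to $f_{yy}(\cdot,\cdot,\bar y)$. The right-hand side of (4.5) therefore tends to

$$
m=\int_Q\bar\varphi f_{yy}(x,t,\bar y)z^2\,dx\,dt .
$$

By (4.2), the first term in (4.5) is at least $\int_{Q_\omega}\kappa v_k^2\,dx\,dt\ge0$. By (4.5), it is also bounded above. Since $\rho_k\to0$, we get $\int_{Q_\omega}(\bar\varphi+\nu\bar u)v\,dx\,dt=0$, so $(z,v)\in\mathcal C$.

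The same lower bound and weak lower semicontinuity in (4.5) give $q(z,v)\le0$. Hence $(z,v)=(0,0)$ and $m=0$. But the left-hand side of (4.5) is at least $\min\{1,\nu\}$, a contradiction. $\square$

**Remark 4.2.** For a ball, with $\kappa$ given by (4.3), $q$ is the Hessian of the Lagrangian used in [6, Theorem 4.2]. For a box we take $\kappa=0$. In both cases $\mathcal C$ is contained in the critical cone of [6], because the sign conditions imposed there define closed cones containing $U_{ad}-\bar u$. Theorem 4.1 thus covers both cases, and it does so without the uniform continuity of $f_{yy}$ assumed in [6, (4.1)].

For boxes, [6, Theorem 4.3] is written with $D^2J$. We read this as the Hessian of the Lagrangian, since the term containing $\bar\varphi f_{yy}$ cannot be omitted. To see this, take

$$
A=-\Delta,\quad\omega=\omega_s=\Omega,\quad|\Omega|=\nu=1,\quad f(y)=y^2+y^3,\quad y_0=0,
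$$

with the constraint $|u|\le2$. Let $\psi(t)\in[0,1]$ be smooth, compactly supported, and equal to $1$ on $[0,2\pi]$. Put $g=\psi$ and $y_d=\psi'$. Then $(\bar y,\bar u,\bar\varphi)=(0,-\psi,\psi)$ satisfies (3.2) and (3.3), and $D^2J$ is positive on all nonzero critical directions. However, for small $\varepsilon$ the admissible pairs

$$
y=\varepsilon\sin(t/2)\chi_{(0,2\pi)},\qquad u=\bar u+y'+f(y)
$$

have cost $J(\bar y,\bar u)-\frac{3\pi}8\varepsilon^2+O(\varepsilon^3)$.
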